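# UNFOLDING CONVEX GRAINS FROM LINEAR SECTIONS: WHICH SHAPES ATTAIN THE MINIMAX RATE OF THE SPHERE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Spektor-Lord-Willis problem is studied for isotropically oriented grains of an arbitrary, known convex shape. The sizes are bounded away from zero and infinity, and their intensity function has Sobolev smoothness $a>1/2$. No shape admits a faster minimax rate in squared $L^2$ loss than $n^{-2a/(2a+3)}$, the rate for spheres. That rate is attained if and only if an explicit almost periodic function, built from the double normals of the grain, is not identically zero, and suitably binned data then suffice. In the limit of a wide size range, the exact minimax constant, possibly infinite, is found for every shape. It is smallest for the sphere, which ties with the cube and some other bodies, but with no other smooth or strictly convex one. The proofs rest on an asymptotic formula for the Mellin transform of the chord length distribution, valid for all convex bodies in $\mathbb R^3$.

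*Key words and phrases:* Chord length distribution, discretization, double normal, Pinsker constant, Poisson inverse problem, stereology.

## 1. Introduction

Let $K\subset\mathbb R^3$ be a known convex body, i.e., a compact convex set with interior points, and let $S$ be its surface area. An opaque specimen contains grains that are rescaled and rotated copies of $K$. Their positions form a homogeneous Poisson process, the rotations are uniformly distributed, and positions, rotations and scale factors (sizes) are independent. Write $q(\lambda)d\lambda$ for the expected number of grains per unit volume with size in $d\lambda$. A test line is drawn, and the length of its intercept with each grain is recorded.

By Cauchy's formula, a grain of size $\lambda$ has mean projected area $\lambda^2S/4$. If it is hit, its intercept is distributed as $\lambda L$, where $L$ is the length of an isotropic uniform random chord of $K$. Let $P$ be the law of $\log L$. The logarithms of the intercepts then form a Poisson process with intensity $ng$, where
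$$
g=f*P,\qquad f(z)=e^{3z}q(e^z),\tag{1.1}
$$
and $n$ is $S/4$ times the length of the line. The task is to estimate $f$, or equivalently $q$, as $n\to\infty$.

For a ball, this is the problem of Spektor (1950) and Lord and Willis (1951). Dudek and Szkutnik (2008) diagonalized the folding operator, obtained the rate $n^{-2a/(2a+3)}$ from binned data, and proved it minimax up to a logarithm. Szkutnik (2010) removed the logarithm, and Ćmiel, Szkutnik and Wojdyła (2018) gave adaptive estimators and confidence bands. The grains measured by linear intercepts in metallography are seldom round, however, and polyhedral models are used in practice (Han and Kim (1998)). For planar sections of similar convex bodies, van der Jagt, Jongbloed and Vittorietti (2023) used a product representation like (1.1) to prove identifiability and consistency. We know of no minimax theory for linear sections of non-spherical grains.

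General deconvolution theorems do not provide one. They assume a given decay of the characteristic function of $P$ and, when it has zeros, a given pattern of zeros (see, e.g., Belomestny and Goldenshluger (2021)). Here both have to be derived from the geometry of $K$. For piecewise smooth particles, it is known in small-angle scattering that parallel pieces of the boundary produce jumps and logarithmic peaks in the chord length density, with weights given by the curvatures (Wu and Schmidt (1974), Ciccariello (1991)). For arbitrary convex bodies, Brandolini, Hofmann and Iosevich (2003) proved a related upper bound, on spherical averages of the Fourier transform of the indicator function. Proposition 1 below gives the leading term of $\mathrm EL^{it}$ with no assumption on $K$ other than convexity.

The leading term yields an almost periodic function $A_K$ and a number $\mathcal E_K\in[0,1]$. For sizes in $[e^{-\Lambda},1]$ and smoothness $a>1/2$, we show that the rate $n^{-2a/(2a+3)}$ is never beaten, and is attained exactly when $A_K\not\equiv0$. If first $n$ and then $\Lambda$ tend to infinity, $\mathcal E_K$ is the exact efficiency relative to spheres: when it is positive, $n/\mathcal E_K$ intercepts of $K$ are worth $n$ intercepts of spheres. For example, $\mathcal E_K$ is $1$ for the cube and about $0.55$ for the truncated octahedron, while tetrahedra and non-spherical ellipsoids lose the rate itself.

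Section 2 describes the folding operator. Lower bounds are derived in Section 3, and Section 4 contains the estimator and the main theorem. Shapes are compared in Section 5. Proposition 1 is proved in the Appendix.

## 2. Double Normals, the Folding Operator and Classes of Functions

Write $\hat\phi(t)=\int e^{itz}\phi(z)dz$, and similarly for measures. Put $\langle t\rangle=(1+|t|^2)^{1/2}$ and $\operatorname{Av}F=\lim_{T\to\infty}T^{-1}\int_0^TF(t)dt$. The symbol $\lesssim$ denotes inequality up to a constant factor. Equation (1.1) reads $\hat g=m\hat f$, with $m(t)=\mathrm EL^{it}$.

Let $\sigma$ be the surface measure on $\partial K$. Call $x\in\partial K$ *regular* if it has a unique outer unit normal $\mathbf n_x$ and there is a symmetric operator $W_x$ on $\mathbf n_x^\perp$ such that, as $x'\to x$ in $\partial K$,
$$
\mathbf n_x\cdot(x'-x)=-\tfrac12\,u\cdot W_xu+o(|u|^2),\qquad \mathbf n'=\mathbf n_x+W_xu+o(|u|).\tag{2.1}
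$$
Here $u$ is the projection of $x'-x$ on $\mathbf n_x^\perp$, and $\mathbf n'$ is any outer unit normal at $x'$. By Alexandrov's theorem, almost every point is regular (Rockafellar and Wets (1998, Chap. 13)). The eigenvalues of $W_x$ are the principal curvatures.

If the normal at $x$ is unique, the normal line meets $\partial K$ again at a point $x^*=x-w(x)\mathbf n_x$. Consider the set of feet of double normals,
$$
D=\{x:\ x\text{ and }x^*\text{ are regular and }\mathbf n_{x^*}=-\mathbf n_x\}.
$$
For $x\in D$, let $B_x=I-w(x)W_x$, let $\operatorname{ind}(x)$ be the number of negative eigenvalues of $B_x$, and put
$$
\gamma(x)=i^{\,1-\operatorname{ind}(x)}\,|\det B_x|^{1/2}.
$$

**Lemma 1.** *For almost every $x\in D$, $B_{x^*}B_x=I$. For measurable $E\subset D$, $\sigma(E^*)=\int_E|\det B_x|d\sigma$. In particular, $\int_D|\gamma|d\sigma\le\sigma(D)$.*

**Proof.** Let $G_k$ be the set of $x\in\partial K$ having a normal $\mathbf n_x$ such that $|\mathbf n'-\mathbf n_x|\le k|x'-x|$ for all $x'\in\partial K$ and all normals $\mathbf n'$ at $x'$. These sets are compact and increasing, and every regular point lies in one of them. Put
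$$
D_k=\{x\in G_k:\ x^*\in G_k,\ \mathbf n_{x^*}=-\mathbf n_x\},
$$
so that $D\subset\bigcup_kD_k$. On $D_k$, $w(x)$ is the width of $K$ in the direction $\mathbf n_x$. Hence $x\mapsto x^*$ is a Lipschitz involution of $D_k$, and it preserves null sets. Almost every $x\in D_k$ is therefore *good*, in the sense that both $x$ and $x^*$ are regular and are density points of $D_k$.

Let $x$ be good and let $x'\to x$ in $D_k$. By (2.1), the projections $u,u^*$ of $x'-x$ and $x'^*-x^*$ on $\mathbf n_x^\perp$ satisfy $u^*=B_xu+o(|u|)$ and $u=B_{x^*}u^*+o(|u|)$. As $x$ is a density point, $B_{x^*}B_x=I$, and the Jacobian of the involution is $|\det B_x|$. The area formula gives the second assertion. The third follows from $D^*=D$ and the Schwarz inequality. $\square$

Let $\nu$ be the image of the complex measure $S^{-1}\gamma\,d\sigma$ on $D$ under $x\mapsto\log w(x)$. It has compact support and total variation at most one. The Fourier transform of its atomic part is
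$$
A_K(t)=\sum_w\alpha_ww^{it},\qquad \alpha_w=\frac1S\int_{\{x\in D:\,w(x)=w\}}\gamma\,d\sigma .\tag{2.2}
$$
The *efficiency* of $K$ is defined by
$$
\frac1{\mathcal E_K}=\lim_{\varepsilon\downarrow0}\operatorname{Av}\frac1{|A_K|^2+\varepsilon}\in[1,\infty].\tag{2.3}
$$

Short chords are controlled by the next lemma, in which $r_K$ is the inradius of $K$.

**Lemma 2.** *On $(-\infty,\log r_K)$, $P$ has a nondecreasing density $p$. If $\beta\in C^1(\mathbb R)$ vanishes on $[s,\infty)$, with $s<\log r_K$, and $\beta'$ is integrable, then*
$$
\Big|t\int\beta(z)e^{itz}P(dz)\Big|\le2p(s)\int|\beta'|.\tag{2.4}
$$

**Proof.** For a unit vector $\omega$, let $h_\omega(r)^2$ be the area of the projection of $K\cap(K+r\omega)$ on $\omega^\perp$. Then $\Pr(L\ge r)=(\pi S)^{-1}\int h_\omega(r)^2d\omega$. By the Brunn-Minkowski inequality, the nonincreasing function $h_\omega$ is concave on $[0,2r_K]$. So $-h_\omega'$ is nonnegative and nondecreasing, and for $r<r_K$ it is at most $h_\omega(r)/(2r_K-r)\le h_\omega(r)/r$. Thus $rh_\omega(r)$ is nondecreasing there, and so is
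$$
p(\log r)=\frac2{\pi S}\int rh_\omega(r)\,(-h_\omega'(r))\,d\omega .
$$
Being integrable, $p$ tends to zero at $-\infty$. Integration by parts gives (2.4). $\square$

The following description of the folding operator is proved in the Appendix.

**Proposition 1.** *Let $K\subset\mathbb R^3$ be any convex body. If $\beta\in C_c^\infty(\mathbb R)$ or $\beta\equiv1$, then, as $t\to+\infty$,*
$$
t\int\beta(s)e^{its}P(ds)=2\int\beta(s)e^{its}\nu(ds)+o(1).\tag{2.5}
$$
*In particular, $tm(t)=2\hat\nu(t)+o(1)$.*

For the unit ball, $B_x=-I$ and $\hat\nu(t)=-i2^{it}$, in agreement with the exact value $m(t)=2^{1+it}/(2+it)$.

Wiener's theorem states that the Fourier transform of a finite atomless measure, on the line or on a circle, has zero quadratic mean (Katznelson (2004)). Thus $\operatorname{Av}|\hat\nu-A_K|^2=0$ and, for every continuous $\Phi$ on $[0,\infty)$,
$$
\operatorname{Av}\Phi\big(\langle t\rangle^2|m|^2/4\big)=\operatorname{Av}\Phi(|\hat\nu|^2)=\operatorname{Av}\Phi(|A_K|^2).\tag{2.6}
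$$

Fix $a>1/2$ and $C>0$, and write $|f|_a^2=(2\pi)^{-1}\int|t|^{2a}|\hat f|^2dt$. For $\Lambda>0$, we work with the class
$$
\mathcal F_\Lambda=\Big\{f\ge0:\ \operatorname{supp}f\subset[-\Lambda,0],\ \int f\le1,\ |f|_a\le C\Big\}.
$$
The expected number of intercepts is then at most $n$. Unlike the class of Dudek and Szkutnik (2008), this one keeps the sizes away from zero. For fixed $\Lambda$, the $L^2$ losses for $f$ and for $q$ are equivalent. The minimax risk, over all estimators based on the unbinned data, is
$$
M_n(K,\Lambda)=\inf_{\tilde f_n}\sup_{f\in\mathcal F_\Lambda}\mathrm E_f\|\tilde f_n-f\|^2_{L^2(\mathbb R)} .
$$
Put $\vartheta=2a/(2a+3)$ and, for $v>0$,
$$
T_n(v)=\Big[\frac{\pi(a+3)(2a+3)C^2n}{av}\Big]^{1/(2a+3)},\qquad \rho_n=\frac{2a+3}3\,C^2\,T_n(1/4)^{-2a}.
$$
Then $\rho_n$ is a constant multiple of $n^{-\vartheta}$. With $T=T_n(v)$, direct integration gives
$$
\frac{vT^{2a+3}}{\pi n}\int_0^1s^{a+2}(1-s^a)ds=C^2,\tag{2.7}
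$$
$$
\frac{vT^3}{\pi n}\int_0^1s^2(1-s^a)ds=\frac{C^2}{T^{2a}}+\frac{vT^3}{\pi n}\int_0^1s^2(1-s^a)^2ds=(4v)^\vartheta\rho_n.\tag{2.8}
$$

## 3. Lower Bounds for the Minimax Risk

We perturb a flat intensity by windowed sines and cosines. The prior is that of Pinsker (1980), and it is combined with the van Trees inequality as in Belitser and Levit (1995).

Fix $\varepsilon\in(0,1/4)$. Choose a real $\chi_0\in C_c^\infty(-1,0)$ with $\sum_{k\in\mathbb Z}\chi_0^2(\cdot-k(1-\varepsilon))=1$. Choose $\psi_0\in C_c^\infty(-1,0)$ with values in $[0,1]$ and equal to one on an open interval containing $\operatorname{supp}\chi_0$. Set
$$
\ell=(1-\varepsilon)\Lambda,\quad t_j=\frac{2\pi j}\ell,\quad\chi(z)=\chi_0(z/\Lambda),\quad f_0(z)=\frac\kappa\Lambda\psi_0(z/\Lambda),\quad g_0=f_0*P,
$$
where $\kappa$ is the largest number in $(0,1]$ for which $|f_0|_a\le\varepsilon C$. Then $\int f_0<1$, $\int\chi^2=\ell$, and $\kappa=1$ for large $\Lambda$. The information at frequency $t$ is measured by
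$$
H(t)=\frac{t^2}{\ell^2}\int\frac{|\Theta_t(z)|^2}{g_0(z)}dz,\qquad\Theta_t(z)=\int\chi(z-s)e^{its}P(ds),
$$
with $0/0=0$.

**Lemma 3.**

a. *$H$ is bounded on $[1,\infty)$.*

b. *If $A_K\equiv0$, the sequence $H(t_j)$ has Cesàro mean zero.*

c. *If $\Lambda$ is large enough, then $H(t)\le(4|\hat\nu(t)|^2+\varepsilon)/(1-\varepsilon)$ for all large $t$.*

**Proof.** Let $[z_1,z_2]$ be the convex hull of $\operatorname{supp}\chi$. Then $f_0=\kappa/\Lambda$ on $[z_1-d,z_2+d]$, where $d$ is a fixed positive multiple of $\Lambda$. The function $\Theta_t$ vanishes off the closed set $\mathcal Z=[z_1,z_2]+\operatorname{supp}P$, which is bounded above and on which $g_0$ is continuous and positive.

By Proposition 1 and the Banach-Steinhaus theorem, $t\Theta_t(z)$ is bounded for $t\ge1$ and $z$ in a compact set. For $z$ near $-\infty$, Lemma 2 gives
$$
t|\Theta_t(z)|\lesssim p(z-z_1)\lesssim P([z-z_1,z-z_1+d])\lesssim g_0(z).
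$$
Hence $t|\Theta_t|\lesssim g_0$ everywhere, which proves *a*. By (2.5) and dominated convergence,
$$
H(t)=\frac4{\ell^2}\int_{\mathcal Z}\Big|\int\chi(z-s)e^{its}\nu(ds)\Big|^2\frac{dz}{g_0(z)}+o(1).\tag{3.1}
$$

If $A_K\equiv0$, then $\nu$ has no atoms. Wiener's theorem on $\mathbb R/\ell\mathbb Z$, applied for each $z$, and dominated convergence give *b*.

As $\Lambda\to\infty$, the inner integral in (3.1) is $\chi(z)\hat\nu(t)+O(1/\Lambda)$, uniformly in $t$ and $z$. It vanishes unless $z$ is within a bounded distance of $[z_1,z_2]$, and there $g_0\ge(1-o(1))/\Lambda$. This gives *c*. $\square$

**Lemma 4.** *Let $(v_j)$ be a bounded positive sequence with Cesàro mean $v>0$, such that $v_jH(t_j)\le1$ for large $j$. Then*
$$
\liminf_{n\to\infty}M_n(K,\Lambda)/\rho_n\ge c(\varepsilon)(4v)^\vartheta,
$$
*where $c(\varepsilon)>0$ depends only on $a$ and $\varepsilon$, and tends to one as $\varepsilon\to0$.*

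**Proof.** The functions $\phi_{j1}=(2/\ell)^{1/2}\chi(z)\cos t_jz$ and $\phi_{j2}=(2/\ell)^{1/2}\chi(z)\sin t_jz$, $j\ge1$, are orthonormal. Let $T$ be $T_n(v)$ with $(1-2\varepsilon)C$ in place of $C$. For $\varepsilon T\le t_j<T$, put
$$
b_j^2=\frac{v_jt_j^2}{n\ell},\qquad d_j^2=b_j^2\big[(T/t_j)^a-1\big],\qquad f_\theta=f_0+\sum_{j,k}\theta_{jk}\phi_{jk}.
$$
Under the prior, the $\theta_{jk}/d_j$ are independent, with a common smooth and compactly supported density that has second moment one and Fisher information at most $1/(1-\varepsilon)$.

We have $\|f_\theta-f_0\|_\infty\lesssim T^2n^{-1/2}\asymp T^{1/2-a}\to0$, and the perturbation is supported where $f_0=\kappa/\Lambda$. For large $n$, therefore, $f_\theta\ge(1-\varepsilon)f_0$ and $\int f_\theta\le1$ on the whole support of the prior.

Since $\hat\chi$ decays rapidly, the Gram matrix of the $\phi_{jk}$ for $|\cdot|_a$ differs from $\operatorname{diag}(t_j^{2a})$ by entries of order $T^{2a-1}\langle j-j'\rangle^{-2}$. Hence
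$$
|f_\theta-f_0|_a^2=(1+o(1))\sum_{j,k}t_j^{2a}\theta_{jk}^2 .
$$
By (2.7), the sum has expectation at most $(1-2\varepsilon)^2C^2+o(1)$. It consists of $O(T)$ independent terms of size $O(1/T)$, so Hoeffding's inequality shows that $f_\theta\in\mathcal F_\Lambda$ with prior probability $1-O(e^{-cT})$, for some $c>0$. The class $\mathcal F_\Lambda$ and all the $f_\theta$ lie in a fixed ball of $L^2$, on which any estimator may be projected. Thus $M_n$ is at least the Bayes risk minus $O(e^{-cT})$.

The Fisher information for $\theta_{jk}$ is $n\int(\phi_{jk}*P)^2/(f_\theta*P)$. It is at most $I_{jk}=n(1-\varepsilon)^{-1}\int(\phi_{jk}*P)^2/g_0$, and
$$
I_{j1}+I_{j2}=\frac{2n\ell H(t_j)}{(1-\varepsilon)t_j^2}\le\frac2{(1-\varepsilon)b_j^2}.
$$
The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for one coordinate from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. By Bessel's inequality and the convexity of $1/x$, the total Bayes risk is at least
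$$
\sum_j\frac{2(1-\varepsilon)}{b_j^{-2}+d_j^{-2}}=2(1-\varepsilon)\sum_jb_j^2\big[1-(t_j/T)^a\big]\sim(1-\varepsilon)\frac{vT^3}{\pi n}\int_\varepsilon^1s^2(1-s^a)ds .
$$
Comparison with (2.8) completes the proof. $\square$

**Proposition 2.** *For every convex body $K$ and every $\Lambda>0$, the quantity $\liminf_nM_n(K,\Lambda)/\rho_n$ is positive, and it is infinite if $A_K\equiv0$. It is nondecreasing in $\Lambda$, and its limit as $\Lambda\to\infty$ is at least $\mathcal E_K^{-\vartheta}$.*

**Proof.** For positivity, apply Lemma 4 with a small constant sequence, using Lemma 3a. If $A_K\equiv0$, take $v_j=1/(H(t_j)+\eta)$ with $\eta>0$. By Lemma 3b, its Cesàro mean is $1/\eta$, which is arbitrarily large. Monotonicity holds because the classes increase with $\Lambda$.

For the last assertion, let $v_j$ be the average of $(1-\varepsilon)/(4|\hat\nu|^2+2\varepsilon)$ over $[t_j,t_{j+1}]$. Since $\hat\nu$ is Lipschitz, Lemma 3c shows that this sequence satisfies the assumptions of Lemma 4 when $\Lambda$ is large. By (2.6), $4v=(1-\varepsilon)\operatorname{Av}[(|A_K|^2+\varepsilon/2)^{-1}]$, which tends to $1/\mathcal E_K$ as $\varepsilon\to0$. $\square$

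## 4. An Estimator from Binned Data and its Optimality

Suppose that $A_K\not\equiv0$. The function $m$ may have zeros, or be very small, at irregularly placed points. Near such points $\hat f$ will be recovered by interpolation, using the compact support of $f$. That support conditions can compensate for periodic zeros is known from deconvolution; see Delaigle and Meister (2011).

A measurable set $\Omega\subset\mathbb R$ is *thick* if, for some $l,c>0$, it meets every interval of length $l$ in measure at least $c$. We use the theorem of Logvinenko and Sereda (see Kovrijkine (2001)): if $\Omega$ is thick and $J$ is a bounded interval, then $\int_{\mathbb R}|\hat\phi|^2\lesssim\int_\Omega|\hat\phi|^2$ for all $\phi\in L^2$ supported in $J$.

**Lemma 5.** *If $A_K\not\equiv0$, there are kernels $\Psi_t$, depending only on $K$ and $\Lambda$, such that $\hat f(t)=\int\Psi_t\hat g$ for all $f\in\mathcal F_\Lambda$ and $t\in\mathbb R$. Moreover, for all $E\in L^2(\mathbb R)$,*
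$$
\int|\Psi_t|\lesssim\langle t\rangle,\qquad\Big|\int\Psi_tE\Big|^2\lesssim\langle t\rangle^2\int\frac{|E(t')|^2}{\langle t'-t\rangle^2}dt'.\tag{4.1}
$$

**Proof.** Take $w$ with $\alpha_w\ne0$. As $l\to\infty$, the average of $\hat\nu(t)w^{-it}$ over an interval of length $l$ tends to $\alpha_w$, uniformly in the position of the interval. Since $|\hat\nu|\le1$, the set $\{|\hat\nu|\ge|\alpha_w|/4\}$ is thick. By Proposition 1 and $|m(-t)|=|m(t)|$, so is $\Omega=\{t:\langle t\rangle|m(t)|\ge|\alpha_w|/4\}$.

On the Fourier transforms of $L^2$ functions supported in $[-\Lambda-2,2]$, evaluation at $t$ is therefore bounded in the $L^2(\Omega)$ norm, uniformly in $t$. It is represented by a function $\psi_t\in L^2(\Omega)$ of bounded norm, which depends continuously on $t$. Apply this to $\operatorname{sinc}^2(\cdot-t)\hat f$, where $\operatorname{sinc}s=\sin s/s$. We get $\hat f(t)=\int\Psi_t\hat g$, with
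$$
\Psi_t(t')=\mathbf 1_\Omega(t')\,\psi_t(t')\operatorname{sinc}^2(t'-t)/m(t').
$$
As $|\Psi_t(t')|\lesssim|\psi_t(t')|\langle t\rangle/\langle t'-t\rangle$, the Schwarz inequality gives (4.1). $\square$

Let $n_j$ be the number of log-intercepts in the bin $[(j-\frac12)\Delta,(j+\frac12)\Delta)$, $j\in\mathbb Z$, and put
$$
Z(t)=\frac{\mathbf 1(|t|\le\pi/\Delta)}{n\operatorname{sinc}(t\Delta/2)}\sum_jn_je^{itj\Delta}.
$$
The sinc correction for binning follows Johnstone and Silverman (1991). Choose $\bar v$ such that $(\frac\pi2\int|\Psi_t|)^2\le\bar v\langle t\rangle^2$ for all $t$. Let $Y(t)=Z(t)/m(t)$ if $|m(t)|^{-2}\le\bar v\langle t\rangle^2$, and $Y(t)=\int\Psi_tZ$ otherwise. With
$$
v=\operatorname{Av}\min\Big\{\frac1{4|A_K|^2},\bar v\Big\},\qquad T=\min\{T_n(v),\pi/\Delta\},
$$
the estimator is
$$
\tilde f_n(z)=\operatorname{Re}\frac1{2\pi}\int\big(1-|t/T|^a\big)_+\,Y(t)e^{-itz}dt.\tag{4.2}
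$$
It is linear in the counts. We can now state the main result.

**Theorem 1.** *Let $K\subset\mathbb R^3$ be any convex body, $a>1/2$ and $C>0$.*

a. *Let $\Lambda>0$. If $A_K\not\equiv0$, then $M_n(K,\Lambda)\asymp n^{-2a/(2a+3)}$. If $A_K\equiv0$, then $n^{2a/(2a+3)}M_n(K,\Lambda)\to\infty$.*

b. *With $\mathcal E_K$ given by (2.3), and with the value $\infty$ when $\mathcal E_K=0$,*
$$
\lim_{\Lambda\to\infty}\liminf_{n\to\infty}\frac{M_n(K,\Lambda)}{\rho_n}=\lim_{\Lambda\to\infty}\limsup_{n\to\infty}\frac{M_n(K,\Lambda)}{\rho_n}=\mathcal E_K^{-2a/(2a+3)}.
$$

c. *Let $A_K\not\equiv0$ and $\Lambda>0$. If $\Delta=O(n^{-1/(2a+3)})$, the estimator (4.2) attains the rate in part a. If $\Delta=o(n^{-1/(2a+3)})$, its maximal risk over $\mathcal F_\Lambda$ is also at most $(1+o(1))\,\mathcal E_K^{-2a/(2a+3)}\rho_n$.*

**Proof.** The lower bounds are in Proposition 2. Since exact data can be binned as finely as we wish, it remains to prove *c*.

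For $|t|\le\pi/\Delta$,
$$
\operatorname{Var}Z(t)\le\frac1{n\operatorname{sinc}^2(t\Delta/2)}\le\frac{\pi^2}{4n}.
$$
By the Poisson summation formula,
$$
\mathrm E\,\frac1n\sum_jn_je^{itj\Delta}=\sum_{k\in\mathbb Z}\hat g(t+2\pi k/\Delta)\operatorname{sinc}(t\Delta/2+\pi k).
$$
The squares of the sinc factors sum to one, and $|m(t)|\lesssim1/|t|$ by Proposition 1. Hence
$$
\|\mathrm EZ-\hat g\|^2_{L^2}\lesssim\int_{|t|>\pi/\Delta}|\hat g|^2\lesssim\Delta^{2a+2}.
$$
By (4.1) and the definition of $Y$, the norm of $\mathrm EY-\hat f$ in $L^2(-T,T)$ is $O(T\Delta^{a+1})$. Since $1-(1-|t/T|^a)_+\le|t/T|^a$, the bias of $\tilde f_n$ has norm at most
$$
T^{-a}\big[C+O((T\Delta)^{a+1})\big],
$$
uniformly over $\mathcal F_\Lambda$.

By Minkowski's inequality and the choice of $\bar v$, for $|t|\le T$,
$$
\operatorname{Var}Y(t)\le\frac{\min\{|m(t)|^{-2},\bar v\langle t\rangle^2\}}{n\operatorname{sinc}^2(T\Delta/2)}.
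$$
By (2.6), the numerator divided by $\langle t\rangle^2$ has mean value $v$. The integrated variance is therefore at most
$$
\frac{1+o(1)}{\operatorname{sinc}^2(T\Delta/2)}\cdot\frac{vT^3}{\pi n}\int_0^1s^2(1-s^a)^2ds .
$$

If $\Delta=O(n^{-1/(2a+3)})$, then $T\asymp n^{1/(2a+3)}$ and $T\Delta\le\pi$, so the risk is $O(n^{-\vartheta})$. If $\Delta=o(n^{-1/(2a+3)})$, then eventually $T=T_n(v)$, and $T\Delta\to0$. By (2.8), the risk is at most $(1+o(1))(4v)^\vartheta\rho_n$. Finally, $\min\{1/s,4\bar v\}\le(1+4\bar v\varepsilon)/(s+\varepsilon)$ for $s\ge0$ and $\varepsilon>0$, so $4v\le1/\mathcal E_K$. $\square$

## 5. Comparison of Grain Shapes

Theorem 1 reduces the search for the most favourable grain to a geometric inequality.

**Theorem 2.** *For every convex body $K\subset\mathbb R^3$,*
$$
\mathcal E_K\le(\sigma(D)/S)^2\le1 .
$$
*One has $\mathcal E_K=1$ if and only if, outside a null set, all boundary points lie in $D$, $w$ and $\operatorname{ind}$ are constant, and $|\det B_x|=1$. Such a body is centrally symmetric, and is an intersection of half-spaces tangent to one ball. Among bodies that are strictly convex or have a $C^1$ boundary, only balls have $\mathcal E_K=1$.*

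**Proof.** Jensen's inequality, Parseval's identity for $A_K$, and Lemma 1 give
$$
\mathcal E_K\le\operatorname{Av}|A_K|^2=\sum_w|\alpha_w|^2\le\Big(\sum_w|\alpha_w|\Big)^2\le\Big(\frac1S\int_D|\gamma|d\sigma\Big)^2\le\Big(\frac{\sigma(D)}S\Big)^2 .
$$
If $\mathcal E_K=1$, then $\sigma(D)=S$, and equality in the Schwarz inequality of Lemma 1 forces $|\det B_x|=1$ almost everywhere. Moreover, one coefficient $\alpha_w$ has modulus one, so $w$ and $\gamma$ are constant almost everywhere. Conversely, these conditions give $|A_K|\equiv1$. Balls satisfy them.

Under these conditions, $x\mapsto x^*$ preserves area and reverses normals. So $K$ and $-K$ have the same surface area measure, and they are translates by Minkowski's uniqueness theorem (Schneider (2014, Chap. 8)). Put the centre at the origin and rescale so that $w=2$. Then $x\cdot\mathbf n_x=1$ on a dense subset of $\partial K$, and $K$ is the intersection of the corresponding supporting half-spaces, each tangent to the unit ball.

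At these points, the segment from $\mathbf n_x$ to $x$ lies in $\partial K$. If $K$ is strictly convex, it follows that $x=\mathbf n_x$. If $\partial K$ is $C^1$, then $x\cdot\mathbf n_x=1$ everywhere, and the support function is constant. In both cases $K$ is a ball. $\square$

For two familiar families, the criterion of Theorem 1a takes a simple form.

**Corollary 1.**

a. *A polytope attains the rate $n^{-2a/(2a+3)}$ if and only if it has two parallel facets whose orthogonal projections on a common parallel plane overlap in positive area. All centrally symmetric polytopes do.*

b. *A convex body with real analytic boundary attains that rate if and only if it has constant width.*

**Proof.** For a polytope, $\gamma=i$ on $D$ and $w$ takes finitely many values there. So $A_K\not\equiv0$ exactly when $\sigma(D)>0$, which is the stated condition. In the symmetric case, the largest centred ball inside $K$ touches two opposite facets at antipodal points of their relative interiors.

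For an analytic boundary, $x\mapsto x^*$ is analytic, because the normal line leaves $K$ transversally. If $\sigma(D)>0$, then $\mathbf n_{x^*}+\mathbf n_x$ vanishes identically. The normal component of the derivative of $x^*=x-w\mathbf n_x$ then gives $dw=0$, so the width is constant. Conversely, in a body of constant width $w$ every normal is double, and $K$ lies in the ball of radius $w$ about $x^*$. Hence $B_x\le0$, and $B_x$ is invertible almost everywhere by Lemma 1. Thus $i\gamma>0$ almost everywhere, and $\alpha_w\ne0$. $\square$

For a polytope, $|\alpha_w|$ is the fraction of the surface that lies directly opposite a parallel facet at distance $w$. On a pair of opposite pieces of one circular cylinder, $\gamma=1$. If only one coefficient is nonzero, then $\mathcal E_K=|\alpha_w|^2$. If two are, then $\mathcal E_K=\big||\alpha_{w_1}|^2-|\alpha_{w_2}|^2\big|$. This gives Table 5.1.

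*Table 5.1. Efficiencies of some grain shapes.*

| Shape | Moduli of the nonzero $\alpha_w$ | $\mathcal E_K$ |
|---|---|---|
| Ball | $1$ | $1$ |
| Cube, rhombic dodecahedron, rhombic triacontahedron | $1$ | $1$ |
| Intersection of two equal cylinders whose axes cross at a right angle | $1$ | $1$ |
| Regular dodecahedron | $2/\sqrt5$ | $4/5$ |
| Cylinder with height equal to diameter | $\sqrt5/3$ | $5/9$ |
| Truncated octahedron | $\frac{2\sqrt3}{2\sqrt3+1},\ \frac1{2\sqrt3+1}$ | $\frac{2\sqrt3-1}{2\sqrt3+1}\approx0.552$ |
| Regular octahedron | $2/3$ | $4/9$ |
| Box with edges $1,1,1/2$ | $1/2,\ 1/2$ | $0$ |
| Tetrahedron, non-spherical ellipsoid | none | $0$ |

The box keeps the spherical rate for every $\Lambda$, but its constant grows without bound with $\Lambda$. The bodies in the last row lose the rate.

The phase in $\gamma$ cannot be dropped from the criterion. Let $K$ be the convex hull of the unit ball and two discs of radius $r<1$, centred at the poles and tangent to the ball. Up to a null set, $D$ consists of the two discs, where $\gamma=i$, and a spherical zone of area $4\pi(1-r^2)/(1+r^2)$, where $\gamma=-i$. On both, $w=2$. The contributions cancel exactly when $r^4+3r^2=2$, so the rate is lost for this single radius although $\sigma(D)>0$.

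We have not determined the slower rate that applies when $A_K\equiv0$, nor the exact constant for fixed $\Lambda$. The estimator (4.2) uses $a$ and $C$, and adaptation is not considered.

## Appendix

**Proof of Proposition 1.** It suffices to treat $\beta\in C_c^\infty(\mathbb R)$. For $\beta\equiv1$, split off a monotone cutoff that vanishes on $[s,\infty)$, apply (2.4), and let $s\to-\infty$.

For distinct $x,y\in\partial K$, write $r=|x-y|$ and $\omega=(x-y)/r$. A random chord is obtained by taking $x$ uniform on $\partial K$ and a direction from the cosine law. The element of solid angle is $|\mathbf n_y\cdot\omega|r^{-2}d\sigma(y)$. The left side of (2.5) is therefore $I(t)/(\pi S)$, where
$$
I(t)=t\iint r^{it}\,b\,d\sigma(x)d\sigma(y),\qquad b=-\beta(\log r)\,r^{-2}(\mathbf n_x\cdot\omega)(\mathbf n_y\cdot\omega).
$$
Fix $r_1\in(0,r_K)$ such that $\beta(\log r)=0$ for $r\le2r_1$, and put $\delta=t^{-1/2}$. A parameter $\eta>0$ is small in terms of $K$ and $\beta$, and $\delta$ is small in terms of $\eta$. Constants in $\lesssim$ depend only on $K$ and $\beta$. Locally, $\partial K$ is the graph of a Lipschitz convex function, whose gradient has bounded variation (Evans and Gariepy (1992, Chap. 6)).

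As in Brandolini, Hofmann and Iosevich (2003), directions near the normal are treated by an $L^2$ estimate, and the others by integration by parts. Here the discarded terms must be shown to be small, and not merely bounded.

*Step 1. Removal of chords that are not nearly normal at both ends.* Let $c(x,y,\mathbf n,\mathbf n')$ be smooth, and vanish near $\{x=y\}$ and near $\{\mathbf n=\pm\omega\}$. We claim that
$$
t\iint r^{it}c(x,y,\mathbf n_x,\mathbf n_y)\,d\sigma(x)d\sigma(y)\to0.\tag{A.1}
$$
By a partition of unity, we may take $x=(u,h(u))$ in one chart. The gradient $\nabla_u\log r$ vanishes only if $\mathbf n_x=\pm\omega$. Hence $c\,d\sigma(x)=V\cdot\nabla_u\log r\,du$, where the vector field $V$ is a smooth function of $(u,h,\nabla h,y,\mathbf n_y)$ with compact support in $u$. Integration by parts turns the expression in (A.1) into $i\iint r^{it}(\operatorname{div}_uV)(du)\,d\sigma(y)$.

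Extend $V$ smoothly and periodically in $(y,\mathbf n')\in\mathbb R^6$, and expand it as $\sum_kV_k(u)e_k(y,\mathbf n')$, with characters $e_k$. The BV norms of the $V_k$ are summable. The measures $\operatorname{div}V_k$ have no atoms, because derivatives of BV functions in the plane do not charge points. By dominated convergence, it is enough to show that $\int r^{it}e_k(y,\mathbf n_y)\,d\sigma(y)\to0$ for all but countably many $x$.

Let $C_x=\{y:\mathbf n_y\parallel x-y\}$. For $x\ne x'$, the set $C_x\cap C_{x'}$ lies on a line, so only countably many $C_x$ have positive area. If $\sigma(C_x)=0$, the coarea formula shows that the image of $\sigma$ under $y\mapsto\log r$ is absolutely continuous, and the Riemann-Lebesgue lemma applies. This proves (A.1). The same holds with the roles of $x$ and $y$ exchanged.

Choose a finite set of unit vectors $\tau$, invariant under $\tau\mapsto-\tau$, whose open $\eta$-caps cover the sphere and whose $3\eta$-caps have overlap bounded by an absolute constant. Let $(\theta_\tau)$ be a smooth partition of unity subordinate to the $\eta$-caps. Let $\chi_\tau(\mathbf n)\in[0,1]$ be a fixed smooth function of $|\mathbf n-\tau|/\eta$, equal to one on the $2\eta$-cap and to zero off the $3\eta$-cap. Since $\mathbf n_x\cdot\omega\ge0\ge\mathbf n_y\cdot\omega$, (A.1) shows that $I(t)$ changes by $o(1)$ if $b$ is replaced with
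$$
b_\eta=b\sum_\tau\theta_\tau(\omega)\chi_\tau(\mathbf n_x)\chi_{-\tau}(\mathbf n_y).
$$

*Step 2. Decomposition at scale $\delta$.* Let $\Gamma\ge0$ be smooth and radial on $\mathbb R^3$, supported in the unit ball and positive at the origin, with integral one over planes through the origin. Put
$$
N_\delta(x)=\int\Gamma\Big(\frac{x-x_0}\delta\Big)d\sigma(x_0)\asymp\delta^2,\qquad\mu_{x_0}(dx)=\Gamma\Big(\frac{x-x_0}\delta\Big)\frac{\sigma(dx)}{N_\delta(x)} .
$$
Then $\int\mu_{x_0}d\sigma(x_0)=\sigma$, and $\delta^{-2}N_\delta\to1$ uniformly within distance $O(\delta)$ of any fixed regular point. Thus
$$
I(t)=t\iint J_t\,d\sigma(x_0)d\sigma(y_0)+o(1),\qquad J_t(x_0,y_0)=\iint r^{it}b_\eta\,\mu_{x_0}(dx)\mu_{y_0}(dy),
$$
and $|J_t|\lesssim1$.

Let $r_0,\omega_0$ be the values of $r,\omega$ at $(x_0,y_0)$, and put $\zeta=\omega_0/(\delta r_0)$. Let $\Sigma_\tau$ be the set of regular points with $|\mathbf n_x-\tau|\le3\eta$. Call $\tau$ *active* for $(x_0,y_0)$ if $r_0\ge r_1$, $|\omega_0-\tau|\le2\eta$, $\Sigma_\tau$ has a point within $\delta$ of $x_0$, and $\Sigma_{-\tau}$ has a point within $\delta$ of $y_0$. Only active $\tau$ contribute to $J_t$. Define
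$$
F_{x_0,\tau}(\lambda)=\int e^{i\lambda\cdot(x-x_0)/\delta}\chi_\tau(\mathbf n_x)\,\mathbf n_x\,\mu_{x_0}(dx),\qquad Q_t(x_0,y_0)^2=\sum_{\tau\text{ active}}\int_{\mathbb R^3}\frac{|F_{x_0,\tau}(\zeta+\lambda)|^2}{\langle\lambda\rangle^4}d\lambda .
$$
Write $x-y=x_0-y_0+\delta U$. For $|U|\le3$, the matrix $r^{it}\beta(\log r)r^{-2}\theta_\tau(\omega)\,\omega\omega^{\mathsf T}$ equals $e^{i\zeta\cdot U}$ times a function whose derivatives in $U$, up to order four, are $\lesssim1$. Cut that function off outside $|U|\le2$ and represent it as a Fourier integral. This separates $x$ from $y$, and the Schwarz inequality gives
$$
|J_t(x_0,y_0)|\lesssim Q_t(x_0,y_0)\,Q_t(y_0,x_0).\tag{A.2}
$$

*Step 3. Two estimates for $Q_t$.* Let $\delta\,O_\delta(x_0)$ be the diameter of the set of normals at boundary points within $\delta$ of $x_0$. We show that
$$
t\int Q_t(x_0,y_0)^2d\sigma(y_0)\lesssim1+\eta\,O_\delta(x_0),\qquad\int O_\delta\,d\sigma\lesssim1,\tag{A.3}
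$$
and that, for every regular $x_0$,
$$
\lim_{R\to\infty}\limsup_{t\to\infty}\ t\int_{|\omega_0-\mathbf n_{x_0}|>R\delta}Q_t(x_0,y_0)^2d\sigma(y_0)=0.\tag{A.4}
$$
The factor $\eta$ in (A.3) is what will make edges and other singular curvature negligible.

Consider a convex function $h$ on a disc $\mathcal B$ of radius $2\delta$. Poincaré's inequality, applied twice, gives an affine $h_0$ with $\int_{\mathcal B}|h-h_0|\lesssim\delta^2|D^2h|(\mathcal B)$. On the concentric disc of radius $\delta$, the subgradients of the convex function $h-h_0$ are $\lesssim\delta^{-3}\int_{\mathcal B}|h-h_0|$ (Evans and Gariepy (1992, Sec. 6.3)). In a chart, therefore, $O_\delta\lesssim\delta^{-2}|D^2h|(\mathcal B)$. Fubini's theorem gives the second part of (A.3).

Now fix $x_0$ and $\tau$. Let $\mathcal Y$ be the set of $y_0$ for which $\tau$ is active, and assume it is nonempty. Let $\mathbf e$ be any unit vector within $4\eta$ of $\tau$. For $y_1,y_2\in\mathcal Y$, the supporting planes at nearby points of $\Sigma_{-\tau}$ give
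$$
|\tau\cdot(y_1-y_2)|\le3\eta|y_1-y_2|+O(\delta).
$$
Both points are within $O(\eta)$ of the line $x_0+\mathbb R\tau$, so $|y_1-y_2|\lesssim\eta$. The vector $\delta\zeta$ is the image of $x_0-y_0$ under $z\mapsto z/|z|^2$. Between $x_0-y_1$ and $x_0-y_2$, this map has derivative $|x_0-y_1|^{-2}(I-2\tau\tau^{\mathsf T})+O(\eta)$. Hence $|\zeta(y_1)-\zeta(y_2)|\lesssim\eta/\delta$, and the projection of $\zeta(y_1)-\zeta(y_2)$ on $\mathbf e^\perp$ has length at least $c|y_1-y_2|/\delta-O(1)$, with $c>0$. For each $\lambda$, this yields two facts.

(i) As $y_0$ ranges over $\mathcal Y$, $(\zeta+\lambda)\cdot\mathbf e$ stays in an interval $\mathcal I$ of length $\asymp\eta/\delta$.

(ii) The $y_0\in\mathcal Y$ for which $\zeta+\lambda$ projects into a given unit square of $\mathbf e^\perp$ have area $\lesssim\delta^2=1/t$.

Take $x_1\in\Sigma_\tau$ within $\delta$ of $x_0$, and $\mathbf e=\mathbf n_{x_1}$. The projection of $\Sigma_\tau$ on $\mathbf e^\perp$ is injective, with Jacobian at least $1/2$. Write $(x-x_1)/\delta=u+h(u)\mathbf e$, with $u\in\mathbf e^\perp$. Up to a factor of modulus one, $F_{x_0,\tau}(\xi+s\mathbf e)$ equals
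$$
F(\xi,s)=\int_{|u|\le2}e^{i(\xi\cdot u+sh(u))}\varphi_\tau(u)\,du,\qquad\xi\in\mathbf e^\perp .
$$
Here $\|\varphi_\tau\|_2^2\lesssim\delta^{-2}\sigma\{x\in\Sigma_\tau:|x-x_0|\le\delta\}$, so $\sum_\tau\|\varphi_\tau\|_2^2\lesssim1$ by the bounded overlap. Convexity gives $0\ge\mathbf e\cdot(x-x_1)\ge(\mathbf e-\mathbf n_x)\cdot(x-x_1)$, so $|h|\le2\delta\,O_\delta(x_0)$ where $\varphi_\tau\ne0$.

Apply the inequality $\sup_{\mathcal I}|F|^2\le|\mathcal I|^{-1}\int_{\mathcal I}|F|^2+2\int_{\mathcal I}|F||\partial_sF|$ to $F$ and to its $\xi$-derivatives of order at most two. Then use Sobolev's inequality on unit squares, and the Schwarz inequality and Plancherel's theorem in $\xi$. For any union $X$ of unit lattice squares $\square\subset\mathbf e^\perp$, we obtain
$$
\sum_{\square\subset X}\sup_{\square\times\mathcal I}|F|^2\lesssim\big(1+\eta\,O_\delta(x_0)\big)\,\|\varphi_\tau\|_2\max_{|\kappa|\le2}\sup_{s\in\mathcal I}\|\partial_\xi^\kappa F(\cdot,s)\|_{L^2(X)}.\tag{A.5}
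$$
The last factor is $\lesssim\|\varphi_\tau\|_2$. Take $X=\mathbf e^\perp$, use (i) and (ii), sum over $\tau$ and integrate over $\lambda$. This proves (A.3).

If $x_0$ is regular and $\delta$ is small, then $\mathbf n_{x_0}$ is within $4\eta$ of every active $\tau$. We may then take $x_1=x_0$ and $\mathbf e=\mathbf n_{x_0}$ in the same argument. By (2.1), $O_\delta(x_0)$ is bounded, $h/\delta\to-\frac12u\cdot W_{x_0}u$ uniformly, and $\varphi_\tau\to\chi_\tau(\mathbf e)\Gamma\,\mathbf e$ in $L^2$. For fixed $\lambda$ we have $s=O(1/\delta)$ on $\mathcal I$. The functions $u^\kappa e^{ish}\varphi_\tau$ therefore approach a compact subset of $L^2$, and their Fourier transforms have uniformly small tails in the limit. On the domain of integration in (A.4), the projection of $\zeta+\lambda$ on $\mathbf e^\perp$ has length at least $cR-|\lambda|$. So (A.5) and dominated convergence in $\lambda$ give (A.4).

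*Step 4. The main term.* Let $G_k$ and $D_k$ be as in the proof of Lemma 1, and put
$$
\mathcal R_t=\big\{(x_0,y_0)\in G_k^2:\ r_0\ge r_1,\ |\omega_0-\mathbf n_{x_0}|\le R\delta,\ |\omega_0+\mathbf n_{y_0}|\le R\delta\big\}.
$$
By (A.2), (A.3) and the Schwarz inequality, the pairs with $x_0\notin G_k$ or $y_0\notin G_k$ contribute $\lesssim(\sigma(\partial K\setminus G_k)+\eta)^{1/2}$ to $I(t)$. On $G_k$ we have $O_\delta\le2k$. Hence, by (A.2)-(A.4) and dominated convergence, the contribution of the other pairs outside $\mathcal R_t$ tends to zero as $t\to\infty$ and then $R\to\infty$.

Fix $x_0\in G_k$ and consider the section of $\mathcal R_t$ at $x_0$. Its points are within $O(R\delta)$ of the normal line at $x_0$, and their normals are close to $-\mathbf n_{x_0}$. Its area is thus $\lesssim R^2/t$, so the integral of $tJ_t$ over it is bounded. If $x_0\notin D_k$, the section is empty for large $t$, because $G_k$ is compact and the normal is continuous on it.

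Let $x_0$ be a good point of $D_k$. Write $w=w(x_0)$ and $B=B_{x_0}$, so that $B_{x_0^*}=B^{-1}$. Let $\delta u$, $\delta u'$ and $\delta\xi$ be the projections of $x-x_0$, $y-x_0^*$ and $y_0-x_0^*$ on $\mathbf n_{x_0}^\perp$. By (2.1), for bounded $u,u',\xi$,
$$
\omega_0-\mathbf n_{x_0}=-\frac{\delta\xi}w+o(\delta),\qquad\omega_0+\mathbf n_{y_0}=-\frac{\delta B^{-1}\xi}w+o(\delta),
$$
$$
t\log\frac rw\to\frac{|u-u'|^2-w\,u\cdot W_{x_0}u-w\,u'\cdot W_{x_0^*}u'}{2w^2}=\frac{(u'-Bu)\cdot B^{-1}(u'-Bu)}{2w^2}.
$$
Since $x_0^*$ is a density point of $G_k$, the section converges in measure to $\{\xi:|\xi|\le wR,\ |B^{-1}\xi|\le wR\}$, and $t\,d\sigma(y_0)$ converges to $d\xi$. Also $b_\eta\to\beta(\log w)w^{-2}$, and so
$$
w^{-it}J_t\to\frac{\beta(\log w)}{w^2}\iint\exp\Big[i\,\frac{(u'-Bu)\cdot B^{-1}(u'-Bu)}{2w^2}\Big]\Gamma(u)\Gamma(u'-\xi)\,du\,du' .
$$
As a function of $\xi$, the double integral is the convolution of $\exp[i\,\xi\cdot B^{-1}\xi/(2w^2)]$ with a smooth, compactly supported function of integral one. It is a Schwartz function, with bounds that are uniform over the good points of $D_k$, because $B$ and $B^{-1}$ are bounded there. By the Fresnel formula, its integral over the plane is
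$$
2\pi w^2|\det B|^{1/2}e^{i\pi(2-2\operatorname{ind}(x_0))/4}=2\pi w^2\gamma(x_0).
$$

Let $t\to\infty$ and then $R\to\infty$, using dominated convergence in $x_0$ each time. We obtain
$$
\limsup_{t\to\infty}\Big|I(t)-2\pi\int_D\beta(\log w)w^{it}\gamma\,d\sigma\Big|\lesssim\big(\sigma(\partial K\setminus G_k)+\eta\big)^{1/2}+\int_{D\setminus D_k}|\gamma|\,d\sigma .
$$
By Lemma 1, $\gamma$ is integrable on $D$, so the right side tends to zero as $k\to\infty$ and $\eta\to0$. Division by $\pi S$ gives (2.5). $\square$

## References

Belitser, E. N. and Levit, B. Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4**, 259-273.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49**, 615-649.

Brandolini, L., Hofmann, S. and Iosevich, A. (2003). Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.* **13**, 671-680.

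Ciccariello, S. (1991). Small-angle-scattering behavior in the presence of parallel equidistant interfaces. *Phys. Rev. A* **44**, 2975-2983.

Ćmiel, B., Szkutnik, Z. and Wojdyła, J. (2018). Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative. *Electron. J. Statist.* **12**, 194-223.

Delaigle, A. and Meister, A. (2011). Nonparametric function estimation under Fourier-oscillating noise. *Statist. Sinica* **21**, 1065-1092.

Dudek, A. and Szkutnik, Z. (2008). Minimax unfolding of the spheres size distribution from linear sections. *Statist. Sinica* **18**, 1063-1080.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press, Boca Raton.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

Han, J.-H. and Kim, D.-Y. (1998). Determination of three-dimensional grain size distribution by linear intercept measurement. *Acta Mater.* **46**, 2021-2028.

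van der Jagt, T., Jongbloed, G. and Vittorietti, M. (2023). Stereological determination of particle size distributions for similar convex bodies. arXiv:2305.02856.

Johnstone, I. M. and Silverman, B. W. (1991). Discretization effects in statistical inverse problems. *J. Complexity* **7**, 1-34.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*. 3rd edition. Cambridge University Press, Cambridge.

Kovrijkine, O. (2001). Some results related to the Logvinenko-Sereda theorem. *Proc. Amer. Math. Soc.* **129**, 3037-3047.

Lord, G. W. and Willis, T. F. (1951). Calculation of air bubble distribution from results of a Rosiwal traverse of aerated concrete. *A.S.T.M. Bull.* **56**, 177-187.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120-133.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*. Springer, Berlin.

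Schneider, R. (2014). *Convex Bodies: The Brunn-Minkowski Theory*. 2nd edition. Cambridge University Press, Cambridge.

Spektor, A. G. (1950). Analysis of distribution of spherical particles in non-transparent structures. *Zavodskaja Laboratorija* **16**, 173-177.

Szkutnik, Z. (2010). A note on minimax rates of convergence in the Spektor-Lord-Willis problem. *Opuscula Math.* **30**, 203-207.

Wu, H. and Schmidt, P. W. (1974). The relation between the particle shape and the outer part of the small-angle X-ray scattering curve. *J. Appl. Cryst.* **7**, 131-146.
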